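# Independent Component Analysis with multi-resolution non-orthogonal bases: polylogarithmically many observations suffice for well-conditioned bases of small overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an unknown multi-resolution basis of $\mathbb R^p$ from noiseless mixtures of $p$ independent sub-exponential sources whose excess kurtosis is bounded away from zero. We assume that the basis matrix and its inverse have norm at most $L$, and that each variable lies in the supports of at most $s$ basis elements and at most $s$ dual elements. Supports are unknown and may contain all the variables. No tree, ordering or orthogonality is required. Permuted compactly supported wavelets, and Treelet or Hierarchical Independent Component Analysis bases of logarithmic depth, have $s=O(\log p)$.

We prove that $(2sL\log p/\varepsilon)^{O(1)}$ observations suffice to estimate the whole basis and its dual within $\varepsilon$ in operator norm. The estimator is not known to be computationally efficient. A second estimator runs in polynomial time and needs $p^{o(1)}$ observations when $sL/\varepsilon=p^{o(1)}$. If either condition on the supports is dropped, order $p$ observations become necessary.

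**Keywords:** Blind Source Separation, Independent Component Analysis, Multi-resolution analysis, Sample complexity, Treelets

## 1. Introduction

High-dimensional signals are often driven by features living at very different scales. Most features touch a handful of variables, a few touch nearly all of them, and nothing forces them to be orthogonal. When the variables come in no known order, the features and their supports must both be learned from data. This paper asks how many observations that takes.

The setting is Blind Source Separation. We observe $n$ independent copies of

$$X=CS, \tag{1}$$

where $S\in\mathbb R^p$ has independent components and $C$ is an unknown invertible matrix. The columns $c_k$ of $C$ form the basis. The columns $d_k$ of $D=(C^{-1})^T$ form the dual basis, and $S_k=\langle d_k,X\rangle$.

Independent Component Analysis (ICA) identifies $C$, up to the order and signs of its columns, when the sources are standardized and non-Gaussian [8]. For a general basis it is expensive. Auddy and Yuan [3] show that order $p$ observations are necessary, and that low-degree polynomial algorithms need about $p^2$. Several forms of sparsity have therefore been studied. Abrahamsen and Rigollet [1] treat random mixing matrices whose columns are all sparse. Heinonen and Virta [10] estimate sparse unmixing vectors in fixed dimension. Wang and Drton [17] allow $p\gg n$ for acyclic models in which each source is a combination of few variables. In a multi-resolution basis, however, the coarse elements and their duals are both dense.

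Hierarchical methods are designed for such bases. Treelets [13] build an orthonormal basis by pairwise rotations, and approach their population version when $\log p/n\to0$. Bickel and Ritov [4] describe the goal as a wavelet representation of a signal whose time points have been permuted. Secchi, Vantini and Zanini [15] remove orthogonality with Hierarchical Independent Component Analysis (HICA). Their consistency theorem is a population result for sources on disjoint blocks, and their Remark 2 leaves mixtures of different sources untreated. Closest in spirit to our result is that of Mossel, Roch and Sly [14]. They learn Gaussian latent trees in the Kesten–Stigum regime from $O(\log^2p)$ observations by reconstructing hidden variables level by level. Their argument relies on the Markov property on a tree.

We show that no tree is needed. It is enough that the basis be well conditioned and that *each variable* take part in few basis elements and few dual elements. Under the moment and kurtosis conditions (2) below, all $p$ sources, including the global ones, can then be separated from polylogarithmically many observations (Theorem 6). In polynomial time, $p^{o(1)}$ observations suffice (Theorem 7). To our knowledge, no sample size sublinear in $p$ was previously known for this class.

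Section 2 defines the class of bases. Section 3 describes the estimators, and Section 4 states the theoretical results. Section 5 discusses their limits. Proofs are in Appendix A.

## 2. Multi-resolution non-orthogonal bases

Throughout, $p\ge3$, $1\le s\le p$ and $L\ge1$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix or vector $A$, $|A|$ is its entrywise absolute value. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

**Definition.** The class $\mathfrak B(p,s,L)$ consists of the invertible $p\times p$ matrices $C$ such that $\|C\|,\|D\|\le L$ and every row of $C$ and of $D$ has at most $s$ non-zero entries. We call $s$ the *overlap*.

Columns may be full, and non-zero entries may be arbitrarily small. The class is invariant under permutations of the variables. Here are three examples.

1. A HICA basis is a product $\widetilde C^{(1)}\cdots\widetilde C^{(l)}$ of invertible two-variable transformations. Each factor merges two clusters of variables and stores one element supported on their union. The dual basis is a product of the same form along the same tree. If each variable undergoes at most $h$ merges, the overlap is at most $h+1$. Treelets are the orthogonal case.
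2. A discrete orthogonal or biorthogonal wavelet basis with filters of bounded length has overlap $O(\log p)$, since each variable meets a bounded number of supports at each scale.
3. A product of members of $\mathfrak B(p,s,L)$ and $\mathfrak B(p,s',L')$ lies in $\mathfrak B(p,ss',LL')$. Its supports need not be nested.

We assume that the sources are independent and that, for a fixed $M\ge1$ and all $m\ge1$,

$$E S_k=0,\quad ES_k^2=1,\quad (E|S_k|^m)^{1/m}\le Mm,\quad |\kappa_k|\ge1/M, \tag{2}$$

where $\kappa_k=ES_k^4-3$. Their laws are otherwise unknown, and the $\kappa_k$ may have different signs. The estimators are given $s$, $L$, $M$ and the target accuracy. The loss is

$$\mathcal L(\widehat C,\widehat D)=\min_{\Pi}\max\{\|\widehat C\Pi-C\|,\ \|\widehat D\Pi-D\|\},$$

where $\Pi$ ranges over signed permutation matrices. It controls every basis element, however large its support.

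## 3. Recovering the basis from fine to coarse scales

The estimators work in rounds, each on fresh observations. The sources already found are used to build a dictionary in which most of the remaining ones have a short description. We cannot tell which current estimates are wrong, so every operation must tolerate some wrong ones.

A *list* is a family of pairs $(\hat c_j,\hat d_j)$ of vectors of norm at most $2L$, stored as the columns of $\widehat C$ and $\widehat D$. It is *$(\eta,b)$-accurate* if there is a one-to-one matching between some pairs and some sources such that:

- at most $b$ pairs and at most $b$ sources are unmatched;
- $\|\hat c_j-c_k\|,\|\hat d_j-d_k\|\le\eta$ for each match, possibly after changing the sign of source $k$.

Here $b\le p$ is a real number, so a list has at most $2p$ pairs. The empty list is $(\eta,p)$-accurate for every $\eta$. A list is *sparse* if each row of $\widehat C$ and $\widehat D$ has at most $8s$ non-zero entries.

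A *dictionary* is a set of at most $6p$ unit vectors, called atoms. Given a radius $\rho$, we use the truncated atomic ball [7]

$$\mathcal K=\Big\{u=\sum_a t_a a:\ \sum_a|t_a|\le\rho,\ \|u\|\le2L\Big\}.$$

Source $k$ is *represented* if $c_k$ and $d_k$ are within $\eta$ of $\mathcal K$. The dictionary is *$(\eta,b)$-accurate* if at most $b$ sources are not represented.

Let $\Sigma(u,v)$ and $\kappa(u,v,w,z)$ be the covariance and the fourth joint cumulant of the corresponding projections of $X$. Let $\hat\Sigma$ and $\hat\kappa$ be their plug-in estimates from uncentered sample moments. Put

$$Q_u(w,w')=\kappa(u,u,w,w')-\Sigma(u,w)\,\kappa(u,u,u,w'),$$

and define $\hat Q_u$ likewise. The form $Q_u$ vanishes when $u=\pm d_k$. We use four operations.

**1. Lifting.** Given a list, let $R_0$ be the singular value decomposition of $R=I-\widehat C\widehat D^T$ truncated to at most $\lfloor2b\rfloor$ terms. The atoms are the normalized non-zero columns of $\widehat C$, $\widehat D$, $R_0$ and $R_0^T$.

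**2. Search.** The candidates are the vectors $u\in2\mathcal K$ with $\hat\Sigma(u,u)=1$. Accept $u$ if

$$|\hat\kappa(u,u,u,u)|\ge\frac1{2M},\qquad \sup_{w\in\mathcal K}|\hat Q_u(w,w)|\le\eta^{3/4}. \tag{3}$$

Select a maximal family of accepted candidates with pairwise $|\hat\Sigma(u,u')|\le\gamma/4$, where $\gamma=(5M)^{-5}$. For each selected $u$, take a constrained version of one fastICA step [12]:

$$\tilde w\in\arg\min_{w\in2\mathcal K}\Big\{\hat\Sigma(w,w)-\frac{2\hat\kappa(u,u,u,w)}{\hat\kappa(u,u,u,u)}\Big\},\qquad \hat d=\frac{\tilde w}{\hat\Sigma(\tilde w,\tilde w)^{1/2}},$$

$$\hat c\in\arg\min_{w\in\mathcal K}\{\|w\|^2-2\hat\Sigma(\hat d,w)\}.$$

Keep $(\hat c,\hat d)$ if it is defined and $\|\hat d\|\le2L$. The proof of Lemma 2 gives a variant with polynomially many candidates.

**3. Pruning.** Maximize $\sum_jx_j$ subject to $0\le z_{ij}\le x_j\le1$ and

$$\sum_jz_{ij}\le2s\ \text{ for all } i,\qquad \sum_i(x_j-z_{ij})(\widehat C_{ij}^2+\widehat D_{ij}^2)\le2\eta^2\ \text{ for all } j.$$

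Delete the pairs with $x_j<1/2$. In the others, set to zero the entries with $z_{ij}<1/4$.

**4. Correction.** Estimate certain linear functionals of the fourth cumulants, most of which pool many sources. Return a member of $\mathfrak B(p,s,L)$ that agrees with the list and with these estimates. The proof of Lemma 5 gives the details.

## 4. Theoretical results

Let $\Lambda=K_0(sL)^{a_0}$, where $a_0$ is a large absolute constant and $K_0$ is large in terms of $M$. In Lemmas 1, 2, 3 and 5, model (1) holds with $C\in\mathfrak B(p,s,L)$ and sources satisfying (2). The input list or dictionary is independent of the observations used.

**Lemma 1.** *Let $\rho\ge\Lambda$ and $\eta\le1/\Lambda$. Lifting turns a sparse $(\eta,b)$-accurate list into a $(\Lambda\eta,\Lambda b/\rho^2)$-accurate dictionary.*

**Lemma 2.** *Let $\rho\ge\Lambda$ and $\eta\le1/\Lambda$. With $\lceil(\rho\log p/\eta)^{100}\rceil$ observations, search turns an $(\eta,b)$-accurate dictionary into a $(\Lambda\eta,\Lambda b)$-accurate list with probability at least $1-p^{-4}$. If $\eta\le\rho^{-60}$, a randomized variant achieves this in time polynomial in $p$ and the number of observations.*

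**Lemma 3.** *Pruning turns an $(\eta,b)$-accurate list into a sparse $(4\eta,3b)$-accurate list.*

Together, these operations act on sparse lists as

$$(\eta,b)\longmapsto(\Lambda^3\eta,\ \Lambda^3b/\rho^2). \tag{4}$$

The number of missing sources falls, but the error bound grows at every round. To reach a polylogarithmic sample size we must stop this growth.

The next lemma is the main tool. The discrepancy between two nearby bases of small overlap can be written as a matrix whose rows are sparse in one known system, and whose columns are nearly sparse in another. Such a matrix cannot be large without being detected by a test of low entropy. The proof combines learning from a sample [5] with chaining [9].

Call a set of $p\times p$ matrices a *test family of level $H$* if it has at most $e^H$ members, each with $\|T\|_F^2\le1/H$.

**Lemma 4.** *Let $U,W$ be $p\times q$ matrices, $q\le2p$, with columns of norm at most $1$. Let $v\in\mathbb R^p$ be a non-negative unit vector, $0<\zeta\le1/2$ and $\ell=\log(p/\zeta)$. There are at most $K\ell^2$ test families, of levels at least $\ell$ and depending only on $U,W,v,s,\zeta$, with the following property.*

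*Let $A=\Delta W^T$ and $B=U\Gamma^T$, where each row of $\Delta$ and $\Gamma$ has at most $2s$ non-zero entries, all of modulus at most $1$. Let $O$ be any $p\times p$ matrix. If*

$$\big\||A|v\big\|\le1,\qquad\big\||A-B|v\big\|\le\zeta,\qquad\big\||A-O|v\big\|\le\zeta,$$

*and $|\langle T,O\rangle|\le\zeta^2$ for every member $T$ of every family, then $\big\||A|v\big\|\le K\sqrt s\,\ell^3\zeta$. Here $K$ is an absolute constant.*

**Lemma 5.** *There is $a_1=a_1(M)$ such that the following holds for $\eta\le(\Lambda\log p)^{-a_1}$. Given a sparse $(\eta,b)$-accurate list and $\lceil\eta^{-11}\rceil$ observations, correction returns a matrix in $\mathfrak B(p,s,L)$. With probability at least $1-p^{-4}$, its columns and dual columns form an $(\eta^{3/2},b\eta^{-9})$-accurate list.*

Correction thus improves the accuracy at the price of some sources. A large $\rho$ in (4) more than repays this loss, which gives the main result.

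**Theorem 6.** *There is $\nu=\nu(M)$ with the following property. Let $0<\varepsilon<1$ and*

$$n\ge\Big(\frac{2sL\log p}{\varepsilon}\Big)^{\nu}.$$

*There is an estimator $\widehat C\in\mathfrak B(p,s,L)$ such that, for every $C\in\mathfrak B(p,s,L)$ and all independent sources satisfying (2),*

$$P\big\{\mathcal L\big(\widehat C,(\widehat C^{-1})^T\big)\le\varepsilon\big\}\ge1-1/p.$$

Omitting correction and taking fewer, longer steps gives an efficient method.

**Theorem 7.** *There is $\nu=\nu(M)$ with the following property. Let $0<\varepsilon<1$ and*

$$n\ge\Big(\frac{2sL}{\varepsilon}\Big)^{\nu}\exp\Big(\nu\sqrt{\log p\,\log(2sL)}\Big).$$

*There is a randomized algorithm, using a number of arithmetic operations polynomial in $n$ and $p$, that returns $\widehat C,\widehat D$ with $P\{\mathcal L(\widehat C,\widehat D)\le\varepsilon\}\ge1-1/p$, for every $C\in\mathfrak B(p,s,L)$ and all independent sources satisfying (2).*

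For example, fix $L$ and $\varepsilon$, and let $C$ be a HICA basis on an unknown tree of depth $O(\log p)$, or a permuted wavelet basis. Then $(\log p)^{O(1)}$ observations suffice, and $\exp(O(\sqrt{\log p\log\log p}))$ suffice in polynomial time.

A polynomial dependence on $s$ is unavoidable, by the lower bound of [3] applied to one orthogonal $s\times s$ block. Both halves of the overlap condition are also needed.

**Proposition 8.** *Take standardized logistic sources and $s=L=2$. Impose the row condition on only one of $C$ and $D$. There is an absolute constant $c>0$ such that, for $n\le cp$, every estimator has $\mathcal L\ge1/2$ with probability at least $1/5$ at some matrix of this larger class.*

## 5. Conclusion

For well-conditioned bases and sources satisfying (2), the number of observations needed by ICA is bounded by a polynomial in the overlap and $\log p$. The sizes of the supports do not enter. Overlapping, non-orthogonal mixtures across many scales can therefore be estimated with $n\ll p$.

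The theorems concern the estimators of Section 3, and say nothing about the greedy HICA algorithm. They do not cover the additive noise and dependent sources allowed in the block model of [15]. The exponents are large and have not been optimized. We do not know whether the sample size of Theorem 6 can be attained in polynomial time.

## Appendix A: Proofs

Constants $K$, and those in $O(\cdot)$, depend only on $M$ and may change from line to line. The constant $\Lambda$ is chosen to dominate the factors $K(sL)^{O(1)}$ arising in Lemmas 1–3. We label and sign the sources so that a matched pair $j$ corresponds to source $j$. For Bernstein's inequality, Gaussian concentration and the Davis–Kahan theorem, see [16].

Put $\|A\|_+=\||A|\|$. This norm is submultiplicative and dominates $\|A\|$. By Cauchy–Schwarz in each row, if the rows of $A$ have at most $t$ non-zero entries, then

$$\|A\|_+\le\sqrt t\,\max_k\|Ae_k\|. \tag{5}$$

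A linear form in $S$ of variance one has $L^m$ norm at most $Km$. Consider the sample mean of a product of two or four such forms. The Marcinkiewicz–Zygmund and Markov inequalities give, for $m\ge2$,

$$P\{|\text{sample mean}-\text{expectation}|>Km^{9/2}n^{-1/2}\}\le e^{-m}. \tag{6}$$

### Proof of Lemma 1

Write $x\preceq y$ for $x\le K(sL)^{O(1)}y$. Let $G$ and $G^c$ index the matched and unmatched pairs, and put $E=C_GD_G^T-\widehat C_G\widehat D_G^T$. By (5), $\|E\|\preceq\eta$ and $\|R\|\preceq1$. Since $CD^T=I$, the matrix $R-E$ has rank at most $2b$. Hence

$$\|R-R_0\|\le\|E\|\preceq\eta,\qquad\|R_0\|_F^2\preceq b.$$

For every source $k$,

$$c_k=C_GD_G^Tc_k+\widehat C_{G^c}\widehat D_{G^c}^Tc_k+R_0c_k+(R-R_0-E)c_k.$$

The last term has norm $\preceq\eta$. The first is zero for an unmatched source, and is within $\eta$ of $\hat c_k$ for a matched one. Define

$$g_x=2L\sum_{j\in G^c}|\widehat D_{xj}|+\|R_0e_x\|.$$

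The two middle terms form a combination of atoms whose coefficients have absolute sum at most $(|C|^Tg)_k$. Row sparsity of $\widehat D$ gives $\|g\|^2\preceq b$, so $\||C|^Tg\|^2\preceq b$ by (5).

Thus $2L+(|C|^Tg)_k\le\rho$ for all but $\preceq b/\rho^2$ sources. For each remaining source we have a combination of atoms of weight at most $\rho$ within $\Lambda\eta\le1$ of $c_k$. Its norm is at most $2L$, so it lies in $\mathcal K$. Exchanging $C$ and $D$ gives the same statement for $d_k$. □

### Proof of Lemma 2

Write $\bar u=C^Tu$. Then

$$\Sigma(u,v)=\langle\bar u,\bar v\rangle,\qquad\kappa(u,v,w,z)=\sum_j\kappa_j\bar u_j\bar v_j\bar w_j\bar z_j.$$

*Sampling error.* Let $r=\lceil\eta^{-5}\rceil$ and $\delta=(\eta/\rho)^{10}$. For each set of at most $4r$ atoms, fix a $\Sigma$-orthonormal basis of its span. Apply (6) with $m=Kr\log p$. With probability at least $1-p^{-5}$, all second and fourth moments in all these bases are estimated within $\delta/(Kr^2)$.

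We work on this event. If each argument $u_i$ lies in the span of at most $r$ atoms, the errors of $\hat\Sigma$ and $\hat\kappa$ are at most $\delta\prod_i\|\bar u_i\|$. Now let each argument be a combination, with coefficients of absolute sum at most $4\rho$, of such vectors with $\|\bar u_i\|\le2L$. By multilinearity, the errors are at most $\delta(8\rho L)^4\le\eta^2$. This covers $4\mathcal K$ and all candidates used below.

*Acceptance.* For a represented source $k$, choose $v_k\in\mathcal K$ with $\|\bar v_k-e_k\|\le L\eta$. For every candidate $u$,

$$|Q_u(w,w')|\le K\min_\pm\|\bar u\mp e_k\|\,\|\bar w\|\,\|\bar w'\|. \tag{7}$$

Since $KL^5\eta\le\eta^{3/4}$, the vector $v_k$, normalized by $\hat\Sigma$, is accepted.

Conversely, let $u$ be accepted. We have $Q_u(v_k,v_k)=\kappa_k\bar u_k^2(1-\bar u_k^2)+O(L\eta)$ and $\|\bar u\|^2=1+O(\eta^2)$. By (3), for every represented $k$,

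$$|\bar u_k|\le K\eta^{3/8}\qquad\text{or}\qquad\min_\pm\|\bar u\mp e_k\|\le K\eta^{3/8}.$$

In the second case we say that $u$ has type $k$.

*Selection.* Two candidates of type $k$ have correlation close to $\pm1$. A candidate of type $k$ has correlation $O(\eta^{3/8})$ with every accepted candidate not of type $k$. By maximality, exactly one candidate of each type is selected.

By (2) and (3), every accepted $u$ has $\bar u_j^2\ge\gamma$ for some $j$. If $u$ has no type, this $j$ is not represented. If $t$ selected candidates share the same $j$, then $t\gamma$ is at most the norm of the Gram matrix of their vectors $\bar u$, which is at most $2+t\gamma/2$. So $t\le4/\gamma$, and at most $4b/\gamma$ selected candidates have no type.

*Refinement.* Let $u$ have type $k$, say with the positive sign. Define $h_j=\kappa_j\bar u_j^3/\hat\kappa(u,u,u,u)$. Then $\|h-\beta e_k\|\le K\eta^{9/8}$ for some $\beta\in[3/4,5/4]$. The objective defining $\tilde w$ equals $\|\bar w-h\|^2-\|h\|^2+O(\eta^2)$. Comparison with $\beta v_k\in2\mathcal K$ gives $\|C^T\tilde w-\beta e_k\|\le KL\eta$, and so $\|C^T\hat d-e_k\|\le KL\eta$. Therefore

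$$\|\hat d-d_k\|\le KL^2\eta,\qquad\|CC^T\hat d-c_k\|\le KL^2\eta.$$

Up to a constant and an error $O(\eta^2)$, the objective defining $\hat c$ is $\|w-CC^T\hat d\|^2$. Since $c_k$ is within $\eta$ of $\mathcal K$, we get $\|\hat c-c_k\|\le KL^2\eta$. This proves the first assertion.

*The efficient variant.* Assume $\eta\le\rho^{-60}$. Replace the second condition in (3) by the stronger condition

$$|\hat Q_u(a',a'')|\le\eta^{3/4}\rho^{-2}\quad\text{for all atoms }a',a''. \tag{8}$$

Selection can be done greedily, and refinement consists of convex programs. It remains to generate polynomially many candidates that include an accepted one of each type.

For each atom $a$, build a subspace $\mathcal W$ starting from $\{0\}$. Write $w^\perp$ for the residual of $w$ after $\hat\Sigma$-orthogonal projection on $\mathcal W$. While some atoms $a',a''$ satisfy

$$|\hat\kappa(a,a,(a')^\perp,a'')|>\eta^2,$$

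add $a'$ to $\mathcal W$, stopping after at most $r-1$ additions.

This cap is never reached. Let $\Theta=\operatorname{diag}(\kappa_j\bar a_j^2)$, so that $\|\Theta\|_F\le KL^2$. The successive $\hat\Sigma$-normalized residuals $q_i$ satisfy $\|\Theta\bar q_i\|\ge\eta^2/(4L^2)$. They are $\hat\Sigma$-orthonormal, so the matrix with columns $\bar q_i$ has norm at most $2$. Thus $\sum_i\|\Theta\bar q_i\|^2\le4\|\Theta\|_F^2$, and there are at most $KL^8\eta^{-4}<r-1$ additions.

Fix a represented $k$ and let $v=v_k$. Since $\bar v_k\ge1/2$, where the subscript now denotes the $k$th coordinate of $\bar v$, some atom has $|\bar a_k|\ge1/(2\rho)$. Consider the final subspace for this atom, and put $y=C^Tv^\perp$. The identity $\hat\Sigma(v^\perp,v)=\hat\Sigma(v^\perp,v^\perp)$ gives

$$y_k=\|y\|^2+O(\eta^2+L\eta\|y\|).$$

The stopping rule gives $|\kappa(a,a,v^\perp,v)|\le2\rho^2\eta^2$. On the other hand,

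$$\kappa(a,a,v^\perp,v)=\kappa_k\bar a_k^2y_k+O(L^3\eta\|y\|).$$

It follows that $\|y\|^2\le K\rho^2(\rho^2\eta^2+L^3\eta\|y\|)$. Hence $e_k$ is within $\omega=\rho^3\eta$ of $C^T\mathcal W$.

We isolate this direction by a random contraction of the cumulant tensor, a standard spectral device (see, for example, [11]). Let the columns of $V$ be a $\hat\Sigma$-orthonormal basis of $\mathcal W$, and draw a standard Gaussian vector $g$. Compute an orthonormal eigenbasis of the matrix $\hat\kappa(a,Vg,V\cdot,V\cdot)$. Its images under $V$ are the candidates.

To analyze them, let $V_0$ be the orthonormal polar factor of $C^TV$, so that $\|C^TV-V_0\|\le K\delta$. Put $f=V_0^Te_k/\|V_0^Te_k\|$. Then $\|V_0f-e_k\|\le2\omega$. Write $g=\xi f+g'$ with $g'\perp f$, so that $\xi$ and $g'$ are independent. The matrix $\Xi=\operatorname{diag}(\kappa_j\bar a_j(V_0g')_j)$ satisfies $\Xi e_k=0$ and $E\|\Xi\|_F^2\le KL^2$.

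With probability at least $0.8$, we have $\|\Xi\|_F\le KL$, $\|g\|\le K\sqrt r$ and $0.01\le|\xi|\le3$. The computed matrix is then within $KL(\omega+\delta\sqrt r)\le\rho^4\eta$ of

$$\xi\kappa_k\bar a_k\,ff^T+(I-ff^T)V_0^T\Xi V_0(I-ff^T).$$

The second term does not depend on $\xi$. When $\|\Xi\|_F\le KL$, it has at most $\rho^3$ eigenvalues of modulus at least $|\kappa_k\bar a_k|/200$. The density of $\xi\kappa_k\bar a_k$ is at most $K\rho$, so it falls within $\rho^{-5}$ of one of these with probability at most $K/\rho\le0.1$. The other eigenvalues are at distance at least $\rho^{-5}$ when $|\xi|\ge0.01$.

By the Davis–Kahan theorem, with probability at least $1/2$ some candidate has $\min_\pm\|\bar u\mp e_k\|\le\rho^{10}\eta$. By (7), it satisfies (8) and is accepted. Repeating the draw $K\log p$ times for each atom covers all represented sources with probability at least $1-p^{-5}$. All bounds tolerate solving the convex programs and eigenproblems to inverse polynomial accuracy. □

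### Proof of Lemma 3

For a matched pair, take $x_j=1$ and let $z_{\cdot j}$ be the indicator of the union of the supports of $c_j$ and $d_j$. Set all other variables to zero. This point is feasible, so an optimum has $\sum_j(1-x_j)\le b$. At most $2b$ pairs are therefore deleted.

Each row retains at most $8s$ entries. In a retained pair, every erased entry has $x_j-z_{ij}\ge1/4$, so the erased entries have total squared norm at most $8\eta^2$. The error of a matched pair becomes at most $(1+\sqrt8)\eta\le4\eta$. □

### Proof of Lemma 4

The idea is to predict every row of $A$ from a random set of columns of $B$. Larger sets of columns cost more entropy, but are needed only for rarer entries.

*Notation.* Let $\mu$ be the probability measure $\mu(x)=v_x^2$, and write $\mu(f)$ for integrals. Put $\Omega=\{x:v_x\ge\zeta/(2p^3)\}$. The entries of $A$ are at most $2p$ in modulus, so the coordinates outside $\Omega$ contribute at most $\zeta$ to $\||A|v\|$.

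Round the entries of $\Gamma$ toward zero to multiples of $\zeta/(2p^2)$, and let $B^\circ$ be the resulting version of $B$. Then $\|B-B^\circ\|_F\le\zeta$, and each column of $B^\circ$ belongs to a fixed set of at most $e^{Ks\ell}$ vectors. For each row $y$, define

$$f_y(x)=1_\Omega(x)\frac{A_{yx}}{v_x},\qquad g_y(x)=1_\Omega(x)\frac{B^\circ_{yx}}{v_x},$$

$$r_y=\mu(|f_y|),\qquad z_y=\big((|A-B^\circ|+|A-O|)v\big)_y,$$

with both functions equal to zero off $\Omega$. Then $\|r\|\le1$, $\|z\|\le3\zeta$ and $|f_y|\le4p^4/\zeta$. Each $f_y$ lies in the fixed class $\mathcal F$ of functions $1_\Omega(x)(W\theta)_x/v_x$, where $\theta$ has at most $2s$ non-zero entries. It suffices to bound $\|r\|$.

Let $J\le K\ell$ be the least integer with $2^J\ge4p^5/\zeta^2$. Fix a power of two $\tau\in[\zeta/p,1]$, and set

$$\lambda_i=2^i\tau\quad(0\le i\le J),\qquad\tau'=\frac{\tau}{20(6J+7)}.$$

Note that $|f_y|\le\lambda_J$.

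*Prediction.* For a given $i$, consider the sets $\{|h-h'|>\lambda_i/2\}$ with $h,h'\in\mathcal F$, together with the $p$ sets $\{|f_y-g_y|>\lambda_i/4\}$. There are at most $e^{Ks\ell}$ of them. Indeed, $h-h'$ lies in one of at most $(2p+1)^{4s}$ spaces of dimension at most $4s$, and $2p$ hyperplanes cut each space into at most $(Kp)^{4s}$ faces.

By Bernstein's inequality and a union bound, there is a sample from $\mu$ of size $\lceil Ks\ell\lambda_i/\tau'\rceil\le Ks\ell^22^i$ whose empirical measure $\mu_i$ satisfies, on all these sets,

$$\mu\le2\mu_i+\tau'/\lambda_i,\qquad\mu_i\le2\mu+\tau'/\lambda_i.$$

Let $h_{y,i}\in\mathcal F$ minimize $\mu_i\{|h-g_y|>\lambda_i/4\}$. Choose it by a fixed rule that depends only on the sample and on the values of $g_y$ there. Define

$$E_{y,i}=\{|h_{y,i}-f_y|>\lambda_i/2\},\qquad P_{y,i}=\{|h_{y,i}|>\lambda_i\}.$$

Since $f_y\in\mathcal F$, we have $\mu_i(E_{y,i})\le2\mu_i\{|f_y-g_y|>\lambda_i/4\}$. Markov's inequality then gives

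$$\lambda_i\,\mu(E_{y,i})\le\beta_y:=32z_y+5\tau'. \tag{9}$$

Outside $E_{y,i}$, two facts hold. At points of $P_{y,i}$, the function $f_y$ has the sign of $h_{y,i}$ and $|f_y|>\lambda_i/2$. Points with $|f_y|>3\lambda_i/2$ belong to $P_{y,i}$. In particular,

$$\lambda_i\,\mu(P_{y,i})\le2r_y+\beta_y. \tag{10}$$

Call row $y$ *active* if $\lambda_i\mu(P_{y,i})\ge\tau$ for some $i$, and let $i(y)$ be the first such index. Let $N_\tau$ be the number of active rows. For an inactive row,

$$r_y\le\frac{3\tau}2+\sum_{i=0}^J3\lambda_i\,\mu\{|f_y|>3\lambda_i/2\}\le K_1\ell(\tau+z_y), \tag{11}$$

with an absolute constant $K_1\ge1$.

*The tests.* Set $\phi_{y,i}=0$ if $y$ is inactive or $-1\le i<i(y)$. For $i\ge i(y)$, let $\phi_{y,i}$ equal $\operatorname{sign}h_{y,i}$ on $P_{y,i}$, and $\phi_{y,i-1}$ elsewhere. Define

$$(T_i)_{yx}=\tau\,(\phi_{y,i}(x)-\phi_{y,i-1}(x))\,v_x.$$

For an active row, (10) gives $u_y:=2r_y+32z_y\ge\tau/2$. Hence $2r_y+\beta_y\le4u_y^2/\tau$. Since $\sum_yu_y^2\le K$,

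$$\|T_i\|_F^2\le4\tau^2\sum_{y\text{ active}}\mu(P_{y,i})\le K2^{-i}. \tag{12}$$

The matrix $T_i$ is a fixed function of the samples for indices $0,\dots,i$ and of the corresponding columns of $B^\circ$. This function takes at most $e^{H_i}$ values, with $H_i=Ks^2\ell^32^i$. Keep the values satisfying the bound in (12), and divide them by $Ks\ell^{3/2}$. They form a test family of level $H_i$ that does not depend on $A$, $B$ or $O$. There is one family for each pair $(\tau,i)$, hence at most $K\ell^2$ in all. The hypothesis on $O$ gives

$$\sum_{i=0}^J\langle T_i,O\rangle\le Ks\ell^{5/2}\zeta^2. \tag{13}$$

*The signal.* Let $y$ be active. By (9) at index $i(y)$, we have $\mu(|f_y\phi_{y,J}|)\ge(\tau-\beta_y)/2$.

Suppose that $f_y(x)\phi_{y,J}(x)<0$, and let $i$ be the last index with $x\in P_{y,i}$. Then $x\in E_{y,i}$. If $|f_y(x)|>3\lambda_i$, choose $i'>i$ with $3\lambda_{i'}/2<|f_y(x)|\le3\lambda_{i'}$. Since $x\notin P_{y,i'}$, we have $x\in E_{y,i'}$. In either case $x$ lies in some $E_{y,j}$ with $|f_y(x)|\le3\lambda_j$. By (9), the integral of $|f_y|$ over all such points is at most $3(J+1)\beta_y$. Therefore

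$$\mu(f_y\phi_{y,J})\ge\tau/2-(6J+7)\beta_y\ge\tau/4-K\ell z_y.$$

The sum of the $T_i$ telescopes, and replacing $A$ by $O$ costs at most $\tau z_y$ in each active row. By Cauchy–Schwarz,

$$\sum_i\langle T_i,O\rangle\ge\tau^2N_\tau/4-K\ell\zeta\,\tau\sqrt{N_\tau}.$$

Together with (13), this gives $\tau^2N_\tau\le Ks\ell^{5/2}\zeta^2$.

Finally, suppose that $r_y>2K_1\ell z_y$ and $r_y>4K_1\ell\zeta/p$. By (11), row $y$ is active for the power of two with $r_y/(4K_1\ell)<\tau\le r_y/(2K_1\ell)$. The other rows contribute at most $K\ell^2\zeta^2$ to $\|r\|^2$. Thus

$$\|r\|^2\le K\ell^2\zeta^2+K\ell^2\sum_\tau\tau^2N_\tau\le Ks\ell^6\zeta^2.\qquad\square$$

### Proof of Lemma 5

Here $\ell=\log(p/\eta)$, and $x\preceq y$ means $x\le K(sL\ell)^{O(1)}y$. We choose $a_1$ last, so that every such factor is at most $\eta^{-1/4}$. Call a matrix *negligible* if it equals $N_1+N_2$ with $\|N_1\|_+\preceq\eta^2$ and $\|N_2\|_F^2\preceq b$.

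*Compatible models.* By (6), a first batch of $\lceil\eta^{-5}\rceil$ observations estimates all $\Sigma(\hat d_j,\hat d_j)$ and $\kappa(\hat d_j,\hat d_j,\hat d_j,\hat d_j)$ within $\eta^2$, with probability at least $1-p^{-5}$. Condition on such a batch. Put

$$w_j=\hat\kappa(\hat d_j,\hat d_j,\hat d_j,\hat d_j)\big/\hat\Sigma(\hat d_j,\hat d_j)^{1/2},$$

or $w_j=1$ if this ratio is undefined or has modulus below $1/(2M)$.

A model is a matrix in $\mathfrak B(p,s,L)$ together with independent sources satisfying (2). Call it *compatible* if the list is $(\eta,b)$-accurate for it and the estimates just computed are within $\eta^2$ of its population values. The true model is compatible. For a compatible model, let $\alpha=C^T\widehat D$ and define

$$O=\sum_jw_j^{-1}\kappa(\hat d_j,\hat d_j,\hat d_j,\cdot)\,\hat d_j^T=CF\widehat D^T,\qquad F_{kj}=\kappa_k\alpha_{kj}^3/w_j.$$

By (5), $\|\alpha\|_+$, $\|F\|_+$ and $\|O\|$ are all $\preceq1$.

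For a matched $j$, we have $\|\alpha e_j-e_j\|\le L\eta$. Hence $w_j=\kappa_j\alpha_{jj}^3$ up to an error $\preceq\eta^2$. It follows that $|F_{jj}-1|\preceq\eta^2$ and $|F_{kj}|\preceq\eta^2|\alpha_{kj}|$ for $k\ne j$. So, for any set $G$ of matched pairs that omits at most $2b$ pairs of the list,

$$O-C_G\widehat D_G^T\ \text{ is negligible.} \tag{14}$$

*Estimating the tests.* For each $\hat c_j\ne0$, take the families of Lemma 4 with

$$U=\widehat C/(2L),\qquad W=\widehat D/(2L),\qquad v=v_j:=|\hat c_j|/\|\hat c_j\|.$$

The value $\zeta$, with $\eta^2\le\zeta\preceq\eta^2$, is specified below. There are at most $Kp\ell^2$ families, all of level at least $\ell$. We show how to estimate $\langle T,O\rangle$ for the true model within $\eta^4/2$, simultaneously for all their members.

Let $\delta=\eta^5$. For $T$ in a family of level $H$, obtain $T^\flat$ by capping its singular values at $1/(\delta H)$. The nuclear norm of $T-T^\flat$ is at most $\delta H\|T\|_F^2\le\delta$. Thus $|\langle T-T^\flat,O\rangle|\preceq\delta$.

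Let $\theta=K_2\ell$ for a large constant $K_2$. From two observations and an independent standard Gaussian vector $Z$, form $V=X-X'+2\theta LZ$. Let $V^*$ be an independent copy, and put

$$Y=\widehat D^TV,\qquad Y^*=\widehat D^TV^*,\qquad\xi_j=\frac{Y_j^3-3Y_j(Y_j^*)^2}{2w_j}.$$

The fourth cumulants of $V$ are twice those of $X$. Hence $E[V(\widehat D\xi)^T]=O$. We estimate $\langle T,O\rangle$ by averaging $V^TT^\flat\widehat D\xi$ over $n_1=\lceil\eta^{-21/2}\rceil$ independent copies. Both batches together use at most $\eta^{-11}$ observations.

For the analysis only, clip each $S_k-S_k'$ at $\pm\theta$, and then clip each $Y_j$ and $Y_j^*$ at $\pm\theta^2L^2$. For $K_2$ large, the sub-exponential tails imply that no clipping occurs with probability at least $1-(\eta/p)^{100}$. With or without clipping, $E\|V(\widehat D\xi)^T\|_F^2\preceq p^2$. By Cauchy–Schwarz, clipping changes the mean matrix by at most $\delta$ in Frobenius norm.

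The Gaussian part of $C^{-1}V$ has covariance at least $4\theta^2I$. We can therefore split off from it independent $N(0,4\theta^2)$ coordinates, leaving a Gaussian vector whose covariance has norm $\preceq1$. A variable bounded by $\theta$ plus an independent $N(0,4\theta^2)$ variable has a density $e^{-\psi}$ with

$$\psi''\ge\frac1{4\theta^2}-\frac{\theta^2}{16\theta^4}=\frac3{16\theta^2}.$$

Caffarelli's contraction theorem [6] says that a law with $\psi''\ge t^{-2}$ is a $t$-Lipschitz image of the standard Gaussian. Stack the $n_1$ clipped copies of $(V,\widehat D\xi)$ into one vector $\mathcal Z$. Then $\mathcal Z$ is a $t$-Lipschitz image of a standard Gaussian vector, with $t\preceq1$. It is centered by symmetry.

We now use Adamczak's inequality [2]. It applies to centered vectors for which every convex $1$-Lipschitz function has deviation probabilities at most $2e^{-x^2/(2t^2)}$, as Gaussian concentration ensures here. For every matrix $\Phi$, it gives

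$$P\{|\mathcal Z^T\Phi\mathcal Z-E\mathcal Z^T\Phi\mathcal Z|>\delta\}\le2\exp\Big(-\frac1K\min\Big\{\frac{\delta^2}{t^4\|\Phi\|_F^2},\frac{\delta}{t^2\|\Phi\|}\Big\}\Big).$$

Our average is such a form, with $\|\Phi\|_F^2\le1/(n_1H)$ and $\|\Phi\|\le1/(n_1\delta H)$. Since $n_1\delta^2\ge\eta^{-1/2}$, the right side is at most $2e^{-20H}$. Take a union bound over all members of all families. With overall probability at least $1-p^{-4}$, every estimate has error $\preceq\delta$, hence at most $\eta^4/2$.

*The estimator.* Choose any compatible model whose values $\langle T,O'\rangle$ are all within $\eta^4/2$ of the estimates, and return its matrix $C'$. If there is none, return $I$. On the event above the true model qualifies, and

$$|\langle T,O-O'\rangle|\le\eta^4\le\zeta^2\quad\text{for every test }T.$$

Let $G$ index the pairs matched in both models. It omits at most $2b$ pairs, and at most $2b$ sources of each model. Put $\Delta=C_G-C'_G$ and $\Gamma=D_G-D_G'$, padded with zero columns outside $G$ when needed. Their rows have at most $2s$ non-zero entries, and $\|\Delta\|_+,\|\Gamma\|_+\preceq\eta$. Define

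$$A=\Delta\widehat D^T,\qquad B=-\widehat C\Gamma^T.$$

Then $\|A\|_+\le1$, and $A-(O-O')$ is negligible by (14). Moreover,

$$A-B=(C_GD_G^T-C'_GD_G'^T)+\Delta(\widehat D_G-D_G)^T+(\widehat C_G-C'_G)\Gamma^T.$$

Since $CD^T=C'D'^T=I$, the first term has rank at most $4b$ and norm at most $2L^2$. The other two have $\|\cdot\|_+\preceq\eta^2$ by (5). So $A-B$ is negligible too.

For $j\in G$ we have $\|\hat c_j\|\ge1/(2L)$. If $N_1+N_2$ is negligible, then

$$\sum_{j\in G}\big\||N_2|v_j\big\|^2\le4L^2\|N_2\|_F^2\|\widehat C\|_+^2\preceq b.$$

We can thus fix $\zeta\preceq\eta^2$ in advance so that $\||A-B|v_j\|$ and $\||A-(O-O')|v_j\|$ are at most $\zeta$ for all but $\preceq b\eta^{-4}$ indices $j\in G$.

For the remaining indices, apply Lemma 4 with $2L\Delta$, $-2L\Gamma$ and $O-O'$. It gives $\|A\hat c_j\|\preceq\eta^2$. Since $\|\widehat D_G^T\hat c_j-e_j\|\preceq\eta$, we also have $\|A\hat c_j-\Delta e_j\|\preceq\eta^2$. Hence $\|c_j-c_j'\|\preceq\eta^2$.

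Pair the other sources of the two models arbitrarily. By (5), $C-C'$ is the sum of a matrix of norm $\preceq\eta^2$ and a matrix of squared Frobenius norm $\preceq b\eta^{-4}$. The same is true of

$$D-D'=-D'(C-C')^TD.$$

So all but $\preceq b\eta^{-8}$ columns of both differences have norm $\preceq\eta^2$. The output is therefore $(\eta^{3/2},b\eta^{-9})$-accurate. □

### Proof of Theorem 6

Take $\eta=(\varepsilon/(\Lambda\log p))^{\max\{a_1,6\}}$ and $\rho=\eta^{-6}$. Start with the empty list, which is $(\eta/\Lambda^3,p)$-accurate.

Suppose that the current list is sparse and $(\eta/\Lambda^3,b)$-accurate. By (4), lifting, search and pruning give a sparse $(\eta,\Lambda^3\eta^{12}b)$-accurate list. Correction gives a sparse $(\eta^{3/2},\Lambda^3\eta^3b)$-accurate list, which is in particular $(\eta/\Lambda^3,b/2)$-accurate.

After $J=\lfloor\log_2p\rfloor+1$ rounds we have $b<1$, so all sources are matched. By (5), the loss is at most $\sqrt{2s}\,\eta\le\varepsilon$. The probability that some round fails is at most $2Jp^{-4}\le1/p$. Each round uses $\eta^{-O(1)}$ observations, and $J\le1/\eta$. This gives the stated sample size. □

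### Proof of Theorem 7

Take

$$\rho=\Lambda^3\exp\sqrt{\log p\,\log\Lambda},\qquad J=\Big\lfloor\frac{\log p}{\log\rho}\Big\rfloor+1,\qquad\eta_0=\varepsilon\rho^{-60}\Lambda^{-3J-1}.$$

Start with the empty list, regarded as $(\eta_0,p)$-accurate, and apply (4) $J$ times. All error parameters stay below $\rho^{-60}$, so the efficient search applies. Lifting is a singular value decomposition, and pruning is a linear program.

Each round divides $b$ by at least $\rho$, so at the end $b<1$. Every column then has error at most $\varepsilon/\Lambda$. By (5), the loss is at most $3\sqrt s\,\varepsilon/\Lambda\le\varepsilon$. The failure probability is at most $Jp^{-4}\le1/p$.

The algorithm uses at most $J\lceil(\rho\log p/\eta_0)^{100}\rceil$ observations. Since $J\le1+\sqrt{\log p/\log\Lambda}$, the logarithm of this number is

$$O\big(\log(\Lambda/\varepsilon)+\sqrt{\log p\,\log\Lambda}\big).$$

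Finally, $\log\Lambda\le K\log(2sL)$. □

### Proof of Proposition 8

We use Assouad's method. Let $t_1=0$, and let $t_2,\dots,t_p$ be independent and uniform on $\{\pm(p-1)^{-1/2}\}$. If the row condition is imposed on $C$, take $C=I+te_1^T$. If it is imposed on $D$, take $C=I+e_1t^T$, so that $D=I-te_1^T$. In both cases $\|C\|,\|D\|\le2$.

Changing one sign of $t$ shifts the conditional law of one coordinate of $X$ by $2(p-1)^{-1/2}$ times a source. The logistic log-density has a bounded second derivative. Hence the Kullback–Leibler divergence between the two laws of the sample is at most $Kn/p$.

For $n\le cp$, Pinsker's inequality shows that any estimator misses each sign with probability at least $2/5$. It therefore misses at least a quarter of the signs with probability at least $1/5$.

An estimate with $\mathcal L<1/2$ identifies the column corresponding to $c_1$ in the first case, and to $d_1$ in the second, together with its sign. Indeed, this is the only column whose first entry exceeds $1/2$ in modulus. Each missed sign of $t$ adds at least $1/(p-1)$ to the squared error of that column, so fewer than a quarter of the signs are missed. Thus $\mathcal L\ge1/2$ with probability at least $1/5$ on average over $t$, and hence for some $t$. □
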